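# A classification of the affine-invariant index models whose population least-squares criterion has no traps

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the monotone single index model, the population least-squares criterion, minimized over the ridge function, does not increase when the index is turned towards its true value. Balabdaoui, Durot and Fragneau proved this and asked whether it remains true for convex ridge functions. We answer a much wider question. Call a trap an open set of indexes on which the infimum of the criterion is positive, yet smaller than on its boundary. We consider all well-specified models that consist of continuous functions of at most $k<d$ linear forms in $d$ covariates, and that are closed under affine changes of the covariates and locally uniform limits. Such a model is free of traps under every covariate distribution if and only if it has a single index, its ridge functions are monotone, and their inverses can be added without leaving the class. In every other such model, suitable true functions and smooth covariate densities produce traps whose walls are arbitrarily many times higher than their floor. Monotone convex ridge functions pass this test. General convex ones fail it, even under a log-concave design.

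*AMS subject classification:* 62G08, 62J02, 90C26

*Key words and phrases:* Convexity constraint; Least-squares; Local minima; Multiple index model; Single index model

## 1 Introduction

An index model lets a response $Y\in\mathbb R$ depend on a covariate vector $X\in\mathbb R^d$ through a few linear forms:
$$\mathbb E(Y|X)=f_0(X)=\Psi_0(A_0X).$$
Here $A_0$ is an unknown $k\times d$ matrix with $k<d$, and the ridge function $\Psi_0$ is only known to lie in a given class. When $k=1$ we write $A_0=\alpha_0^T$, with $\alpha_0$ in the unit sphere $\mathbb S^{d-1}$. The class may be defined by smoothness (Ichimura, 1993; Xia et al., 2002), monotonicity (Kalai and Sastry, 2009; Balabdaoui et al., 2019), convexity (Kuchibhotla et al., 2023) or the architecture of a neural network. In each case, least squares leads to a non-convex problem in the index. It matters whether a local search can get stuck on this problem even with unlimited data from the model.

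For the class $\mathcal C$ of nondecreasing functions, Balabdaoui, Durot and Fragneau (2021, Theorem 2.5) showed that
$$\alpha\mapsto\inf_{\Psi\in\mathcal C}\mathbb E\big[(\Psi_0(\alpha_0^TX)-\Psi(\alpha^TX))^2\big]\tag{1}$$
does not increase along any half great circle from $-\alpha_0$ to $\alpha_0$. They assume a bounded $\Psi_0$, a convex support and uniformly bounded densities for the projections of $X$. No symmetry is required of the distribution of $X$, which we call the *design*. Their Section 4 suggests that the result could extend to convex ridge functions and leaves this open. Behind that question lies a more basic one: which index models have a well-behaved criterion under every design?

We answer it for all models of continuous functions with $k<d$ that are closed under affine changes of the covariates and locally uniform limits. Among them, only certain monotone single index models qualify, namely those in which the inverse ridge functions can be added. There is also no intermediate case. Either the criterion never has a trap, or it has traps whose wall-to-floor ratio is arbitrarily large. Moreover, any continuous $f_0$ with exactly $k$ indexes, other than a monotone function of one index, has $2^{d-k}-1$ traps under a suitable smooth design. This is so whether its ridge function is known, unconstrained or anything in between.

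Earlier work on local minima usually fixes either the design or the type of ridge function. Bietti et al. (2023) study multiple index models with Gaussian covariates, and Safran and Shamir (2018) find spurious minima for two-layer ReLU networks with such covariates. Das et al. (2026) give conditions for a convex basin around a true single index. Closer to our question are Auer et al. (1996), who construct exponentially many local minima for a single neuron fitted to data that do not follow the model, and Venturi et al. (2019), who ask which one-hidden-layer networks have no spurious valleys for any law of $(X,Y)$. We are not aware of an earlier classification over arbitrary classes of ridge functions in the well-specified case.

Several of our tools have known sources. Averaging inverse distribution functions is the displacement interpolation of McCann (1997), and inverse ridge functions already serve in the analysis of Kalai and Sastry (2009). Families connected by pointwise monotone paths appear in uniform approximation (Dunham, 1969; Berens and Hetzelt, 1984). The passage from connected coordinate sections to connected boxes in our Appendix has a counterpart in Basu et al. (2013). We multiply traps by copying a design along several axes, as in Auer et al. (1996).

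Section 2 states the main results and Section 3 gives more explicit examples for convex ridge functions. Section 4 discusses consequences and limitations, and Section 5 contains the proofs. Appendix A proves a connectedness theorem for least squares in arbitrary regression models, on which the necessity of monotonicity rests.

## 2 Main results

### 2.1 The minimization problem

For a continuous $f:\mathbb R^d\to\mathbb R$, the vectors $h$ such that $f(x+th)=f(x)$ for all $x$ and $t$ form a linear space. Its orthogonal complement $E_f$ is the *index space* of $f$. A *$k$-index model* is a set $\mathcal F$ of continuous functions with $\max_{f\in\mathcal F}\dim E_f=k$. Throughout, $1\le k<d$, and $\mathbb G$ is the compact manifold of $k$-dimensional subspaces of $\mathbb R^d$.

Given $f_0\in\mathcal F$ and a design, we set, for $E\in\mathbb G$,
$$\mathbb M(f)=\mathbb E[(f_0(X)-f(X))^2],\qquad \widehat{\mathbb M}(E)=\inf\{\mathbb M(f):f\in\mathcal F,\ E_f\subset E\}.$$
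In the monotone model, $\widehat{\mathbb M}(\mathbb R\alpha)$ corresponds to the smaller of the values of (1) at $\alpha$ and $-\alpha$. We write $\underline{\mathbb M}(E)$ for the infimum of $\mathbb M$ over all measurable functions of the projection of $x$ on $E$. Thus $\underline{\mathbb M}\le\widehat{\mathbb M}$ in every model.

An open set $U\subset\mathbb G$ is a *trap* if
$$0<\inf_U\widehat{\mathbb M}<\inf_{\partial U}\widehat{\mathbb M}.$$
Its *depth* is the ratio of the second infimum to the first. A mere plateau, such as the one in Theorem 2.6 of Balabdaoui et al. (2021), is not a trap.

A trap cannot be escaped by moving the index and the ridge function together. To see this, let $(g_t)_{t\in[0,1]}$ be a path in $\mathcal F$, continuous for locally uniform convergence, with $\mathbb M(g_t)<\inf_{\partial U}\widehat{\mathbb M}$ throughout. The set $\{E\in\mathbb G:E\supset E_{g_t}\}$ is connected and misses $\partial U$, so it meets exactly one of $\overline U$ and $U^c$. By compactness of $\mathbb G$, each alternative holds on a closed set of times. A path that starts in $U$ therefore stays there, and $\mathbb M(g_t)\ge\inf_U\widehat{\mathbb M}$ for all $t$.

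A design is *regular* if its density is positive and infinitely differentiable on a closed ball and vanishes elsewhere. Regular designs satisfy the design assumptions of Theorem 2.5 in Balabdaoui et al. (2021).

### 2.2 Models without traps

The *horizontal sum* of nondecreasing functions $\Psi_0,\Psi_1:\mathbb R\to\mathbb R$ is
$$(\Psi_0\oplus\Psi_1)(s)=\sup_{a+b=s}\min\{\Psi_0(a),\Psi_1(b)\}.\tag{2}$$
For increasing bijections it equals $(\Psi_0^{-1}+\Psi_1^{-1})^{-1}$. By a *loss* we mean a measurable $L:\mathbb R^2\to[0,\infty]$ such that $L(y_0,y)$ does not decrease when $y$ moves away from $y_0$ on either side.

**Theorem 2.1.** *Let $\mathcal C$ be a class of nondecreasing functions, not necessarily continuous, that is closed under $\oplus$ and under $\Psi\mapsto\Psi(\lambda\,\cdot)$ for $\lambda\ge0$. Let $\Psi_0,\Psi\in\mathcal C$, and let $\alpha$ lie on a shortest arc of $\mathbb S^{d-1}$ from $\beta$ to $\alpha_0$. Then there is $\widetilde\Psi\in\mathcal C$ such that, for every $x$,*
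$$\widetilde\Psi(\alpha^Tx)\ \text{ lies between }\ \Psi_0(\alpha_0^Tx)\ \text{ and }\ \Psi(\beta^Tx).$$
*Consequently, for every design and every loss, the function*
$$\alpha\mapsto\inf_{\Psi\in\mathcal C}\mathbb E\,L\big(\Psi_0(\alpha_0^TX),\Psi(\alpha^TX)\big)$$
*is non-increasing along every half great circle from $-\alpha_0$ to $\alpha_0$.*

Taking all nondecreasing functions and the squared loss gives Theorem 2.5 of Balabdaoui et al. (2021), without its assumptions. The Kullback–Leibler divergence of an exponential family, parametrized by its mean, is also a loss. Their likelihood criterion is therefore monotone along arcs under every design too.

### 2.3 Models with traps, and the classification

The next theorem shows that both monotonicity and the restriction to one index are necessary.

**Theorem 2.2.** *Let $f_0$ be continuous with $\dim E_{f_0}=k$, where $1\le k<d$. Assume that $f_0$ is not a monotone function of one linear form. For every $\Lambda\ge1$, there are a regular design and $2^{d-k}-1$ disjoint open sets $U\subset\mathbb G$ with the following property. For each $U$ there is an orthogonal matrix $Q$ such that $f_1=f_0\circ Q$ satisfies*
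$$E_{f_1}\in U,\qquad \inf_U\underline{\mathbb M}>0,\qquad \Lambda\,\mathbb M(f_1)<\inf_{\partial U}\underline{\mathbb M}.\tag{3}$$
*These sets are thus traps of depth larger than $\Lambda$ in every $k$-index model that contains all orthogonal transforms of $f_0$.*

One design serves for all these models. In particular, the traps survive any bound on the Lipschitz constant or smoothness that $f_0$ satisfies.

We call a model *invariant* if it is closed under composition with affine maps from $\mathbb R^d$ to itself and under locally uniform limits.

**Theorem 2.3.** *Let $\mathcal F$ be an invariant $k$-index model, $1\le k<d$. Let $\mathcal C$ be the class of nondecreasing $\Psi$ such that $x\mapsto\Psi(x_1)$ belongs to $\mathcal F$. The following are equivalent.*

1. *There is no trap, for any $f_0\in\mathcal F$ and any design.*
2. *The depths of the traps, over all $f_0\in\mathcal F$ and all regular designs, are bounded.*
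3. *We have $k=1$ and $\mathcal F=\{\Psi(\alpha^T\cdot):\alpha\in\mathbb S^{d-1},\Psi\in\mathcal C\}$, and $\mathcal C$ is closed under $\oplus$.*

Condition 3 is easy to check for the usual shape constraints.

**Corollary 2.4.** *Let $k=1$ and $d\ge2$.*

1. *Theorem 2.1 applies to the nondecreasing convex functions and to the nondecreasing concave functions. It also applies to the distribution functions with a log-concave density, together with the constants in $[0,1]$.*
2. *For the class of all convex functions and any non-monotone convex $\Psi_0$, there are regular designs with $2^{d-1}-1$ disjoint traps of arbitrarily large depth.*
3. *Consider the continuous nondecreasing S-shaped functions, which are convex to the left and concave to the right of some point of $[-\infty,\infty]$. For some $\Psi_0$ in this class, there are regular designs with traps of arbitrarily large depth.*

The first two claims settle the question about convex ridge functions. Monotonicity along arcs extends when convexity is added to monotonicity, and fails when it replaces monotonicity.

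## 3 Some examples

Gaussian covariates give no hint of this failure. Let $X$ be standard Gaussian, and let $\Psi_0$ be convex and square integrable with orthonormal Hermite coefficients $c_j$. The conditional mean of $\Psi_0(\alpha_0^TX)$ given $\alpha^TX$ is then convex. So (1), taken over convex functions, equals $\sum_jc_j^2\{1-(\alpha^T\alpha_0)^{2j}\}$, which has no trap. Simple skewed designs behave differently, even when the truth is linear.

**Proposition 3.1.** *Let $d=2$ and $f_0(x)=x_1+x_2$. Consider any single index model that allows all convex ridge functions.*

1. *If $X_1,X_2$ are independent $\chi^2_1$ variables, the lines $\mathbb R\alpha$ with $\alpha_1\alpha_2<0$ form a trap. The criterion equals $2$ on its boundary and is less than $1.28$ in the direction $(1,-1)$.*
2. *For all small $\varepsilon>0$, there is a trap under the log-concave density on $[0,\infty)^2$ proportional to $\exp\{-x_1-x_2-\varepsilon\phi(x)\}$, where $\phi(x)=256(x_2-15x_1)_++3x_2$.*

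With convex ridge functions, no non-constant truth is safe, and fitting more indexes than necessary does not remove the problem.

**Proposition 3.2.** *Let $\mathcal F$ be a $k$-index model, $1\le k<d$, that contains all convex $f$ with $\dim E_f\le k$. Let $f_0\in\mathcal F$, and let $E_1\in\mathbb G$ not contain $E_{f_0}$. For every $\Lambda\ge1$, there is a regular design under which $E_1$ lies in a trap of depth larger than $\Lambda$.*

## 4 Discussion

Monotonicity is usually imposed to avoid tuning parameters. Our results give a second reason to impose it when it is credible. In both examples of Proposition 3.1, restricting the convex fit to be nondecreasing removes every trap. A stronger constraint is not always better, however, as the S-shaped class shows. What matters is closure under addition of the inverses.

Theorem 2.2 covers projection pursuit models and ridge functions that are monotone in each of several indexes. It also covers feed-forward networks with continuous activations and a fully connected first layer of fewer than $d$ units. If such a network can represent anything other than monotone functions of one linear form, it has traps for some target that it represents exactly.

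The traps are inherited by large samples whenever a uniform law of large numbers applies. For example, take the convex single index model with $|Y|\le c$. Clipping a fit to $[-c,c]$ can only lower its empirical criterion. The sublevel sets of the clipped fits are slabs, so the criterion converges uniformly over them. Since the lower bounds in (3) hold for all measurable fits, the walls of the traps are almost surely present for large sample sizes.

Our negative results assert the existence of unfavourable designs. They do not say that such designs are typical, and they concern the ratio of wall to floor and not the absolute height of the wall. They also assume continuous regression functions. The case $k=d$ contains further well-behaved models, such as convex sets of functions, and we do not classify it.

## 5 Proof of the main results

### 5.1 Proof of Theorem 2.1

**Lemma 5.1.** *Let $\Psi_0,\Psi_1$ be nondecreasing and $\Phi=\Psi_0\oplus\Psi_1$. Then $\Phi$ is nondecreasing, and $\Phi(a+b)$ lies between $\Psi_0(a)$ and $\Psi_1(b)$ for all $a,b$. If $\Psi_0$ and $\Psi_1$ are continuous, the following also hold.*

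1. *If $\Phi$ is constant, its value is in the closure of the range of $\Psi_0$ or of $\Psi_1$.*
2. *Otherwise, for every $N$ there is $R$ such that each $s\in[-N,N]$ can be written as $a+b$ with $|a|,|b|\le R$ and $\Psi_0(a)=\Psi_1(b)=\Phi(s)$. Moreover, $\Phi$ is continuous and*
$$\Phi(s)=\inf_{a+b=s}\max\{\Psi_0(a),\Psi_1(b)\}.\tag{4}$$

*Proof.* Monotonicity and the inequality $\Phi(a+b)\ge\min\{\Psi_0(a),\Psi_1(b)\}$ follow from (2). If $a'+b'=a+b$, then $a'\le a$ or $b'\le b$. Hence $\Phi(a+b)\le\max\{\Psi_0(a),\Psi_1(b)\}$.

If $\sup\Psi_1\le\inf\Psi_0$, then $\Phi\equiv\sup\Psi_1$, and likewise with the roles exchanged. In the remaining case, for large $A$ and all $|s|\le N$, the continuous function $a\mapsto\Psi_0(a)-\Psi_1(s-a)$ is negative at $-A$ and positive at $A$. At a root, both terms equal $\Phi(s)$ by the first paragraph. This proves claim 1, the representation in claim 2, and (4). Finally, (2) makes $\Phi$ lower semicontinuous and (4) makes it upper semicontinuous. ∎

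We turn to the theorem, which is trivial for $\alpha\in\{\alpha_0,\beta\}$. If $\beta=-\alpha_0$, let $\widetilde\Psi$ be the constant $(\Psi_0\oplus\Psi)(0)$, which lies between $\Psi_0(t)$ and $\Psi(-t)$ for every $t$. Otherwise $\alpha=a\alpha_0+b\beta$ with $a,b>0$, and we take
$$\widetilde\Psi=\Psi_0(\cdot/a)\oplus\Psi(\cdot/b).$$
Lemma 5.1, applied to $\alpha^Tx=a\alpha_0^Tx+b\beta^Tx$, gives the first claim. The loss of $(\alpha,\widetilde\Psi)$ is then pointwise at most that of $(\beta,\Psi)$, which gives the second. ∎

### 5.2 Proof of Theorem 2.2

Write $f_0(x)=\Psi_0(A_0x)$, where $A_0$ has orthonormal rows. The assumption $\dim E_{f_0}=k$ means that
$$\text{for every }h\ne0\text{ there are }u,t\text{ with }\Psi_0(u+th)\ne\Psi_0(u).\tag{5}$$
We first study the family obtained by keeping $\Psi_0$ fixed and tilting the indexes towards one additional covariate:
$$F_w(u,z)=\Psi_0(u+zw),\qquad (u,z)\in\mathbb R^k\times\mathbb R,\quad w\in\mathbb R^k.$$

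**Lemma 5.2.** *Let $\Psi_0$ be continuous and satisfy (5). Suppose that, for any finite collection of points $(u_i,z_i)$ and open intervals $I_i$, the set $\{w:F_w(u_i,z_i)\in I_i\text{ for all }i\}$ is connected or empty. Then $k=1$ and $\Psi_0$ is monotone.*

*Proof.* For $a,b\in\mathbb R^k$, let $K(a,b)$ be the closed set of all $w$ such that $F_w$ lies pointwise between $F_a$ and $F_b$. It contains $a$ and $b$, and it contains $K(a',b')$ whenever it contains $a'$ and $b'$. The substitutions $u\mapsto u+zc$ and $z\mapsto-z$ show that
$$K(a+c,b+c)=K(a,b)+c,\qquad K(-a,-b)=-K(a,b).$$
In particular,
$$w\in K(a,b)\quad\Longrightarrow\quad w-a\in K(0,b-a)\ \text{ and }\ b-w\in K(0,b-a).\tag{6}$$

*Step 1: $K(0,v)$ is compact and connected for every $v$.* Suppose that $w_j\in K(0,v)$ with $\|w_j\|\to\infty$ and $w_j/\|w_j\|\to h$. Taking $z=t/\|w_j\|$ and passing to the limit gives $\Psi_0(u+th)=\Psi_0(u)$ for all $u,t$, contrary to (5). This proves compactness.

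If $K(0,v)$ were disconnected, some bounded open set $G$ would contain a nonempty proper part of it, with $\partial G\cap K(0,v)=\emptyset$. For each $w\in\partial G$, there are a point $(u,z)$ and an open interval that contains $F_0(u,z)$ and $F_v(u,z)$, but whose closure excludes $F_w(u,z)$. By continuity and compactness, finitely many such constraints exclude all of $\partial G$. The set they define contains $K(0,v)$ and is therefore disconnected, contrary to the assumption.

*Step 2: for every $\varepsilon>0$, $v$ is a finite sum of elements of $K(0,v)$ of norm less than $\varepsilon$.* We use the bisection argument of Menger (1928). With $\gamma$ the standard Gaussian measure on $\mathbb R^{k+1}$, put
$$D(a,b)=\int|\arctan F_a-\arctan F_b|\,d\gamma.$$
This function is continuous, and by (5) it vanishes only when $a=b$. For $w\in K(a,b)$ we have $D(a,w)+D(w,b)=D(a,b)$. Since $K(a,b)$ is connected, it contains a point at which the two terms are equal.

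Bisecting repeatedly in this way gives points $0=a_0,\dots,a_{2^j}=v$ in $K(0,v)$ with $D(a_{i-1},a_i)=2^{-j}D(0,v)$. By (6) and induction, all the differences $a_i-a_{i-1}$ belong to $K(0,v)$. By compactness of $K(0,v)$, their largest norm tends to zero as $j\to\infty$.

*Step 3: $\Psi_0$ is monotone on every line.* Suppose that this fails on a line with direction $v$. After changing the sign of $\Psi_0$ if needed, some segment of that line carries a maximum strictly larger than the values at both ends. Let $p$ be the first maximizer on the segment, so that
$$\Psi_0(p-tv)<\Psi_0(p)\quad\text{for all small }t>0.\tag{7}$$
By continuity, there are $r>0$ and nonempty bounded open intervals $J_-\subset(-\infty,0)$ and $J_+\subset(0,\infty)$ such that $\Psi_0(q+zv)<\Psi_0(q)$ whenever $\|q-p\|<r$ and $z\in J=J_-\cup J_+$. For these $q$ and $z$, the definition of $K(0,v)$ gives
$$\Psi_0(q+zw)\le\Psi_0(q)\quad\text{for all }w\in K(0,v).\tag{8}$$

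Finite sums of elements of $J_+$ cover a positive half-line, and those of $J_-$ cover a negative one. Every real number is thus a finite sum of elements of $J$. The sums with a given number of terms form an open set. By compactness, there is $N$ such that every $t\in[0,1]$ is a sum of at most $N$ terms. Put $\varepsilon=r/(2N\sup_{z\in J}|z|)$. Applying (8) at most $N$ times yields
$$\Psi_0(q+tw)\le\Psi_0(q)\tag{9}$$
whenever $\|q-p\|<r/2$, $t\in[0,1]$, $w\in K(0,v)$ and $\|w\|<\varepsilon$.

Write $v=\sum_iw_i$ as in Step 2, and take $t\in(0,1]$ with $t\sum_i\|w_i\|<r/2$. Starting from $p-tv$ and applying (9) to each $w_i$ in turn gives $\Psi_0(p)\le\Psi_0(p-tv)$. For small $t$ this contradicts (7).

*Step 4: conclusion.* By Step 3, the complementary sets $\{\Psi_0\le c\}$ and $\{\Psi_0>c\}$ are convex. They are therefore half-spaces whenever both are nonempty. Nested half-spaces have the same normal, so $\Psi_0$ is a monotone function of one linear form. By (5), $k=1$. ∎

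In the constructions below, we define $\mathbb M$, $\widehat{\mathbb M}$ and $\underline{\mathbb M}$ with a finite measure in place of the design, since normalization does not affect traps. Our lower bounds use the following inequality. If $g(x+h)=g(x)$, then
$$(f_0-g)^2(x)+(f_0-g)^2(x+h)\ge\tfrac12\{f_0(x+h)-f_0(x)\}^2.\tag{10}$$

**Lemma 5.3.** *Let $f_0$ be continuous, and let $\mathcal K\subset\mathbb G$ be a compact set, no element of which contains $E_{f_0}$. For Lebesgue measure on any sufficiently large ball centered at the origin, $\inf_{\mathcal K}\underline{\mathbb M}>0$.*

*Proof.* For $E\in\mathcal K$, choose $h\in E^\perp$ and $x$ with $f_0(x+h)\ne f_0(x)$. For $E'$ near $E$, let $h'$ be the projection of $h$ on $E'^\perp$. Then $|f_0(x'+h')-f_0(x')|$ is bounded away from zero, uniformly over such $E'$ and over $x'$ in a small ball around $x$. Integrate (10) over this ball, and cover $\mathcal K$ by finitely many of the neighborhoods obtained. ∎

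Suppose that we add a small multiple of this Lebesgue measure to a smooth compactly supported density, taking the ball large enough to contain the support. After normalization, the result is a regular design. The addition cannot lower $\underline{\mathbb M}$ or $\widehat{\mathbb M}$, and it changes $\mathbb M(f_1)$ arbitrarily little for a fixed continuous $f_1$. It therefore suffices to prove the last inequality in (3) for a smooth compactly supported density, with $E_{f_0}\notin\overline U$.

We now prove Theorem 2.2. Put $m=d-k$ and $\Lambda'=4m\Lambda$.

*A trap for the fixed ridge function.* By Lemma 5.2, the family $(F_w)$ violates condition 3 of Theorem A.1, and hence condition 2. After translating the parameter as in the proof of that lemma, we obtain a vector $v$ and a finite sum
$$H(w)=\sum_ip_i\{\Psi_0(u_i+z_iw)-\Psi_0(u_i)\}^2,\qquad p_i>0,\tag{11}$$
such that $H(v)<1$, while $0$ and $v$ lie in different components of $\{H<\Lambda'\}$.

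By (5) and compactness, there is another sum $H'$ of the form (11) with $H'\ge\Lambda'$ on the unit sphere. Replace $H$ by $H+H'(\cdot/R)$, with $R>\|v\|$ so large that $H(v)<1$ still holds. The components $O_0\ni0$ and $O_1\ni v$ of $\{H<\Lambda'\}$ are now disjoint open subsets of the ball of radius $R$, and $H\ge\Lambda'$ on their boundaries.

Choose a smooth probability density $\varphi$ supported so close to the origin of $\mathbb R^k$ that
$$H_\varphi(w)=\sum_ip_i\int\{\Psi_0(u+z_iw)-\Psi_0(u)\}^2\varphi(u-u_i)\,du$$
satisfies $H_\varphi(v)<1$ and $H_\varphi\ge\Lambda'/2$ on $\partial O_0\cup\partial O_1$.

*Walls for every ridge function.* Use linear coordinates $(u,z)=Tx\in\mathbb R^k\times\mathbb R^m$ with $u=A_0x$. The invertible matrix $T$ will be chosen at the end. For a $k\times m$ matrix $W$ with columns $w_j$, define $E_W\in\mathbb G$ by
$$E_W^\perp=\{x:u+Wz=0\}.\tag{12}$$
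The map $W\mapsto E_W$ is a homeomorphism onto an open subset of $\mathbb G$. For $\sigma\in\{0,1\}^m\setminus\{0\}$, put
$$U_\sigma=\{E_W:w_j\in O_{\sigma_j}\text{ for all }j\},\qquad f_\sigma(x)=\Psi_0(u+v\sigma^Tz).$$
These $2^m-1$ open sets are disjoint, their closures exclude $E_{f_0}$, and $E_{f_\sigma}\in U_\sigma$.

Let $\chi\ge0$ be smooth and compactly supported, with $\chi(u)\ge\sum_ip_i\varphi(u-u_i-z_iw)$ for all $u$ and all $\|w\|\le R$. Let $\psi$ be a smooth probability density on $\mathbb R^m$ supported in the ball of radius $\eta$. With $e_j$ the coordinate vectors, consider the density
$$\chi(u)\psi(z)+\sum_{j=1}^m\sum_ip_i\varphi(u-u_i)\psi(z-z_ie_j).\tag{13}$$

If $E_W\in\partial U_\sigma$, then some $w_j$ lies in $\partial O_0\cup\partial O_1$. Fix this $j$. Every function of $u+Wz$ is invariant under translation by $(z_iw_j,-z_ie_j)$. This translation carries the $(i,j)$ term of (13) to $p_i\varphi(u-u_i-z_iw_j)\psi(z)$, and the sum of these translates over $i$ is at most $\chi\psi$. Integrating (10) against the $(i,j)$ terms and summing over $i$ gives
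$$\underline{\mathbb M}(E_W)\ge\tfrac12H_\varphi(w_j)\ge m\Lambda.$$
On the other hand, as $\eta\to0$,
$$\mathbb M(f_\sigma)\to\sum_j\sigma_jH_\varphi(v)<m.$$
For small $\eta$, the last inequality in (3) thus holds for every $\sigma$.

*Choice of coordinates.* Let $B_\sigma=(I_k,\ v\sigma^T)$ for $\sigma\in\{0,1\}^m$. For small $\tau>0$, take independent random vectors $\xi$ and $\zeta$ with covariance matrices $I_k-m\tau vv^T/4$ and $\tau I_m$. Let $\Sigma$ be the covariance matrix of $(\xi-v\mathbf 1^T\zeta/2,\ \zeta)$. It is positive definite, and $B_\sigma\Sigma B_\sigma^T=I_k$ for every $\sigma$.

Choose an orthogonal $Q_0$ with $B_0\Sigma^{1/2}Q_0=A_0$, and set $T=\Sigma^{1/2}Q_0$. Each $B_\sigma T$ has orthonormal rows, so $f_\sigma=\Psi_0(B_\sigma T\,\cdot)$ is an orthogonal transform of $f_0$. Lemma 5.3 and the paragraph after it complete the proof. ∎

### 5.3 Proof of Theorem 2.3

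The implication 1 ⇒ 2 is trivial. Assume 3, write $f_0=\Psi_0(\alpha_0^T\cdot)$, and suppose that $U$ is a trap. Some $f=\Psi(\beta^T\cdot)$ with $\Psi\in\mathcal C$ and $\mathbb R\beta\in U$ has $\mathbb M(f)<\inf_{\partial U}\widehat{\mathbb M}$. Since $\mathbb R\alpha_0\notin U$, the arc from $\beta$ to $\alpha_0$ crosses $\partial U$. This contradicts Theorem 2.1, so 3 ⇒ 1.

Now assume 2. By Theorem 2.2, $k=1$ and every member of $\mathcal F$ is a monotone function of one linear form. By invariance, $\mathcal F$ has the form stated in 3. Suppose that $\Psi_0,\Psi_1\in\mathcal C$ but $\Phi=\Psi_0\oplus\Psi_1\notin\mathcal C$. Every constant in the closure of the range of a member of $\mathcal C$ belongs to $\mathcal C$. Hence $\Phi$ is not constant, and claim 2 of Lemma 5.1 applies.

Put $f_0(x)=\Psi_0(x_1)$, $f_1(x)=\Psi_1(x_2)$ and $Z=\{f_0=f_1\}$. On $Z$, both functions equal $\Phi(x_1+x_2)$. Choose $q,q'\in Z$ with $f_0(q)<f_0(q')$, and let $h=q'-q$, so that $h_1,h_2>0$. The open set
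$$U=\{\mathbb R\alpha:(\alpha_2-\alpha_1)\,\alpha^Th>0\}$$
contains $\mathbb Re_2$, and its closure excludes $\mathbb Re_1$. Its boundary lies in the union of the hyperplanes $\{\alpha^Th=0\}$ and $\{\alpha_1=\alpha_2\}$.

Since $\mathcal C$ is closed, we can fix $N$ such that, on $[-N+1,N-1]$, $\Phi$ is neither constant nor a uniform limit of members of $\mathcal C$. Choose $R$ so large that $Z_R=Z\cap[-R,R]^d$ contains $q$ and $q'$, and that $x_1+x_2$ takes all values of $[-N,N]$ on $Z_R$. Let $\nu$ be a probability measure with support $Z_R$ and with atoms at $q$ and $q'$. Let $\mu_\eta$ be its convolution with a smooth probability density supported in the ball of radius $\eta$.

Under $\mu_\eta$ we have $\mathbb M(f_1)\to0$ as $\eta\to0$. On $\{\alpha^Th=0\}$, the criterion stays bounded away from zero, by (10) applied to the two atoms. We claim that it also does on $\{\alpha_1=\alpha_2\}$.

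Otherwise, there are $\eta_j\to0$, unit vectors $\alpha^{(j)}\to\alpha$ in this hyperplane and $\Psi^{(j)}\in\mathcal C$ such that
$$\int\{f_0(x)-\Psi^{(j)}(\alpha^{(j)T}x)\}^2\,d\mu_{\eta_j}(x)\to0.$$
Every neighborhood of a point $x\in Z_R$ has $\mu_{\eta_j}$-mass bounded away from zero for large $j$. So there are $x^{(j)}\to x$ with $\Psi^{(j)}(\alpha^{(j)T}x^{(j)})\to f_0(x)$. By monotonicity, whenever $x,x'\in Z_R$ and $\alpha^Tx<t<\alpha^Tx'$,
$$\Phi(x_1+x_2)\le\liminf_j\Psi^{(j)}(t)\le\limsup_j\Psi^{(j)}(t)\le\Phi(x_1'+x_2').\tag{14}$$

Suppose that $\alpha_l\ne0$ for some $l\ge3$. The $l$-th coordinate ranges freely over $[-R,R]$ in $Z_R$. Hence (14) gives $\Phi(s)\le\Phi(s')$ for all $s,s'\in[-N,N]$ with $|s-s'|<R|\alpha_l|$, which makes $\Phi$ constant on $[-N,N]$. Thus $\alpha=\pm(e_1+e_2)/\sqrt2$. With the minus sign, (14) makes $\Phi$ non-increasing on $[-N,N]$, hence again constant.

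With the plus sign, (14) and the continuity of $\Phi$ give $\Psi^{(j)}(s/\sqrt2)\to\Phi(s)$ for $|s|<N$. Monotone functions that converge to a continuous limit do so uniformly on compact intervals. This contradicts the choice of $N$ and proves the claim.

Taking $\eta$ small and applying Lemma 5.3, we obtain regular designs under which $U$ is a trap of arbitrarily large depth. This contradicts 2. ∎

### 5.4 Proof of Corollary 2.4

Closure under dilations is clear in each case. Partial maximization preserves concavity, so (2) settles the concave class. In the convex class, a horizontal sum is either constant or given by (4), and partial minimization preserves convexity.

Now let $\Psi$ be a continuous distribution function that is strictly increasing where it lies in $(0,1)$. It has a log-concave density if and only if $(\Psi^{-1})'=1/I$ for a positive concave function $I$ on $(0,1)$ (Bobkov, 1996, Proposition A.1). By Lemma 5.1, $\oplus$ adds quantile functions. It therefore replaces $I_0,I_1$ by $(1/I_0+1/I_1)^{-1}$, which is again positive and concave. A horizontal sum involving a constant is constant. This proves claim 1.

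Claim 2 is a special case of Theorem 2.2.

The S-shaped model is invariant, because inflection points have convergent subsequences in $[-\infty,\infty]$. Let $\Psi_0^{-1}$ and $\Psi_1^{-1}$ be piecewise linear, with slopes $(1,3,3)$ and $(3,3,1)$ on the intervals $(-\infty,0)$, $(0,1)$ and $(1,\infty)$. Then $\Psi_0$ is concave and $\Psi_1$ is convex, so both are S-shaped. Their horizontal sum has successive slopes $1/4$, $1/6$, $1/4$ and is not S-shaped. Claim 3 follows from Section 5.3. ∎

### 5.5 Proof of Proposition 3.1

In both examples, $f_0$ is linear and the density is bounded below on the open unit square. The proof of Lemma 5.3 then shows that $\underline{\mathbb M}$ is bounded away from zero on any closed set of lines that excludes the true one. Put $T=X_1+X_2$.

*Claim 1.* On either axis, the best fit is linear and the criterion equals $\operatorname{Var}(\chi_1^2)=2$. We have $S=X_1-X_2=T\cos\vartheta$, with $\vartheta$ uniform on the circle and independent of $T\sim\chi^2_2$. Hence
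$$\operatorname{Var}T=4,\qquad \operatorname{Var}|S|=4-16/\pi^2,\qquad \operatorname{cov}(T,|S|)=8/\pi.$$
The linear regression of $T$ on $|S|$ is convex in $S$, and its error is $4-16/(\pi^2-4)<1.28$.

*Claim 2.* Here expectations refer to independent standard exponential variables $X_1,X_2$. For $b\in(0,1)$, put
$$S=(1-b)X_1-bX_2,\qquad V=\min\Big\{\frac{X_1}b,\frac{X_2}{1-b}\Big\},\qquad g(s)=\max\Big\{\frac s{1-b},-\frac sb\Big\}.$$
Then $T=g(S)+V$, and $(S,V)$ has density $e^{-g(s)-v}$ on $\mathbb R\times[0,\infty)$. Thus $V$ is standard exponential and independent of $S$. The convex fit $g(S)+1$ has residual $r=V-1$.

Let $\omega=e^{-\varepsilon\phi(X)}$. Under the weight $\omega$, the unnormalized criterion in the direction $(1-b,-b)$ is at most $\mathbb E[r^2\omega]$. Since $\mathbb E[r|S]=0$, the best measurable function of $S$ improves on this by
$$\mathbb E\left[\frac{\mathbb E[r(\omega-1)|S]^2}{\mathbb E[\omega|S]}\right]\le\mathbb E\big[r^2(\omega-1)^2/\omega\big]=O(\varepsilon^2),$$
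where we used the Cauchy–Schwarz inequality. The criterion is therefore
$$1-\varepsilon\,\mathbb E\phi(X)-\varepsilon J(b)+O(\varepsilon^2),\qquad J(b)=\mathbb E[\phi(X)(V^2-2V)].$$

The ratio $B=X_1/T$ is uniform on $[0,1]$ and independent of $T$, with $\mathbb ET^2=6$ and $\mathbb ET^3=24$. Also $V=TB/b$ on $\{B\le b\}$. For $y\le b$, this gives
$$\mathbb E[T(y-B)_+(V^2-2V)]=2y^4/b^2-2y^3/b.$$
Since $X_2-(1-b)V$ is a function of $S$, we also have $\mathbb E[X_2(V^2-2V)]=2(1-b)$. Now $\phi(X)=16^3\,T(1/16-B)_++3X_2$, so for $b\ge1/16$,
$$\frac{J(b)}2=\frac1{16b^2}-\frac1b+3(1-b).$$
At $b=1/4$, $1/2$ and $3/4$, this equals $-3/4$, $-1/4$ and $-17/36$. The middle value is the largest, so the directions with $1/4<b<3/4$ form a trap for small $\varepsilon$. ∎

### 5.6 Proof of Proposition 3.2

There are $x_0$ and $h\in E_1^\perp$ with $f_0(x_0+h)>f_0(x_0)$. Translations of $x$ and increasing affine changes of the values preserve convexity. We may thus assume that $x_0=0$, $f_0(0)=0$ and $f_0(h)=1$.

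Fix $\rho\in(0,1/8)$. Choose a basis of $E_1$ made of short vectors and a basis of $E_1^\perp$ made of vectors close to $h$. In the corresponding coordinates $(u,z)$, we can arrange that, for some $\eta>0$,
$$|f_0(u,z)|<\rho\quad\text{and}\quad|f_0(u,e_j+z)-1|<\rho$$
for all $j$, all $\|u\|\le3$ and all $\|z\|\le\eta$.

Let $\chi$ and $\kappa$ be smooth functions with values in $[0,1]$. We take $\chi$ equal to $1$ for $\|u\|\le1/2$ and to $0$ for $\|u\|\ge1$. We take $\kappa$ equal to $1$ for $|\|u\|-2|\le\rho$ and to $0$ for $|\|u\|-2|\ge2\rho$. With $\psi$ as in (13), use the density
$$\chi(u)\psi(z)+\sum_j\kappa(u)\psi(z-e_j).$$
The convex function $f_1=(\|u\|-1)_+$ has index space $E_1$ and satisfies $\mathbb M(f_1)\le C\rho^2$. Here and below, $c,C>0$ depend only on $d$.

With the notation (12), let $U=\{E_W:\max_j\|w_j\|<2\}$. If $\|w_j\|=2$, the set $\{u:\kappa(u)=\chi(u+w_j)=1\}$ has volume at least $c\rho$. Inequality (10) with the translation $(w_j,-e_j)$ gives $\underline{\mathbb M}(E_W)\ge c\rho/8$. Finally, no element of $\overline U$ contains $E_{f_0}$, because $f_0(-w_1,e_1)\ne f_0(0,0)$. It remains to take $\rho$ small and apply Lemma 5.3. ∎

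## A Least squares in an arbitrary regression model

### A.1 Connectedness of the sublevel sets

Let $\Theta$ be a topological space. Let $(F_\theta)_{\theta\in\Theta}$ be real functions on a set $\mathcal X$, with $\theta\mapsto F_\theta(x)$ continuous for every $x$. For $\theta_0\in\Theta$ and a finite measure $\nu$ with finite support, put
$$M(\theta)=\int(F_\theta-F_{\theta_0})^2\,d\nu.$$
Since $\nu$ can be rescaled, the level $1$ below is no restriction.

**Theorem A.1.** *The following are equivalent.*

1. *For all $\nu$ and $\theta_0$, the set $\{M<1\}$ is path-connected.*
2. *There is $\Lambda\ge1$ such that, for all $\nu$ and $\theta_0$, each point of $\{M<1\}$ can be joined to $\theta_0$ by a path in $\{M<\Lambda\}$.*
3. *For all $x_1,\dots,x_n$ and all open intervals $I_1,\dots,I_n$, the set $\{\theta:F_\theta(x_i)\in I_i\text{ for all }i\}$ is path-connected or empty.*

### A.2 Proof of Theorem A.1

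Clearly 1 ⇒ 2. For 3 ⇒ 1, let $M(\theta)<1$. At each support point of $\nu$, take a slight enlargement of the segment between the values of $F_{\theta_0}$ and $F_\theta$. The resulting set contains both parameters and lies in $\{M<1\}$.

Assume 2, fix $x_1,\dots,x_n$, and write $y_i(\theta)=F_\theta(x_i)$. We prove the following statement by induction on $j=0,\dots,n$.

> There is $C_j$ with this property. Let $\theta,\theta'\in\Theta$ and $\delta_1,\dots,\delta_n>0$ satisfy $|y_i(\theta)-y_i(\theta')|\le\delta_i$ for $i>j$. Then some path from $\theta$ to $\theta'$ keeps each $y_i$, $1\le i\le n$, within $C_j\delta_i$ of the segment between $y_i(\theta)$ and $y_i(\theta')$.

For $j=0$, apply condition 2 with $\theta_0=\theta$ and with mass $1/\{(n+1)\delta_i^2\}$ at $x_i$. This gives $C_0=\sqrt{\Lambda(n+1)}$.

Suppose that the statement holds for $j-1$ with constant $C$, and let $\theta,\theta',\delta$ be as in the statement for $j$. Enlarging $\delta_j$ temporarily, we obtain a path $\gamma:[0,1]\to\Theta$ from $\theta$ to $\theta'$ that keeps every $y_i$ with $i\ne j$ within $C\delta_i$ of its segment.

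Let $t_1$ be the last time at which $y_j(\gamma(t))=y_j(\theta)$. Let $t_2$ be the first time $t\ge t_1$ at which $y_j(\gamma(t))=y_j(\theta')$. On $[t_1,t_2]$, the coordinate $y_j$ stays in its segment, and we keep this part of the path.

Within each of the pairs $(\theta,\gamma(t_1))$ and $(\gamma(t_2),\theta')$, the values of $y_j$ agree, and those of $y_i$ differ by at most $(C+1)\delta_i$ for $i>j$. Apply the induction hypothesis to each pair, with the tolerances $(C+1)\delta_1,\dots,(C+1)\delta_n$. The two new paths keep every $y_i$ within $C\delta_i+C(C+1)\delta_i$ of the original segment. Joining the three pieces proves the statement with $C_j=C(C+2)$.

For $j=n$ the tolerances are unconstrained and can be taken arbitrarily small. This gives condition 3. ∎
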